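# A short convergence proof for a modified Dai–Yuan projection method for constrained monotone equations

Claude

*Autonomous unpublished manuscript*

## Abstract

Halilu et al. recently proved the global convergence of a modified Dai–Yuan projection method for convex constrained monotone equations. This paper gives a short, self-contained proof of their theorem. The mapping is assumed to be continuous and monotone on $\mathbb R^n$, with a zero in the closed convex feasible set. Lipschitz continuity is not needed. A factorization of the conjugate gradient parameter reduces the analysis of the search direction to one inequality. The argument that makes the line search finite, applied at a cluster point, then shows that this point is a solution. Trial points at which the original update is undefined are skipped, which alters no well-defined run of the original method.

*Keywords:* Monotone equations, Dai–Yuan method, Hyperplane projection, Global convergence

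## 1. Introduction

The subject of this paper is the constrained system

$$F(x)=0,\qquad x\in C, \tag{1}$$

where $C\subseteq\mathbb R^n$ is nonempty, closed and convex, and $F:\mathbb R^n\to\mathbb R^n$ is continuous and monotone, that is,

$$(F(x)-F(y))^T(x-y)\ge 0,\qquad \forall x,y\in\mathbb R^n. \tag{2}$$

Such systems occur, for example, in sparse signal recovery [2]. For large $n$, they are often solved by combining a conjugate gradient (CG) direction with the hyperplane projection of Solodov and Svaiter [3]. Liu and Li [4] and Liu and Feng [5] built methods of this kind on the Dai–Yuan (DY) parameter [6]. Recently, Halilu et al. [1] proposed a DY-type method with a restart rule. Their main result [1, Theorem 1] states that its iterates converge to a solution of (1), provided that one exists and $F$ is Lipschitz continuous on $C$.

Convergence theory for whole classes of projection methods was developed by Gonçalves and Menezes [7] and by Ou and Li [8]. It is known that Lipschitz continuity can be avoided. The shortest such proofs that we know are those of Jin, Wang and Deng [9, Theorem 4.1] and Hamiss, Alshahrani and Syed [10, Theorem 1]. Like the proof in [1], they suppose that the residuals stay away from zero, deduce that the step sizes vanish, and pass to the limit at the last rejected trial step. The proof below does without these three steps.

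The objectives of the paper are:

- To replace the six direction estimates of [1, Lemma 2] by one inequality.
- To obtain both the finiteness of the line search and the optimality of cluster points from one continuity observation.
- To prove [1, Theorem 1] in this way, assuming only that $F$ is continuous and monotone on $\mathbb R^n$ and that (1) is solvable.

Several ingredients are borrowed. Lemma 3 is the inequality of Solodov and Svaiter [3], with a relaxation factor. Fixing one trial step at a cluster point is a classical device for Armijo-type methods; see Polak [11]. A related compactness argument is used for an extragradient method by Sun, Zhang and Zhao [12]. Viewing a direction as a negative gradient with a small relative error is also classical [13], and Kamandi and Amini [14] designed a CG-like parameter on this principle. Our contribution is to recognize that the direction of [1] has this form and to combine these ideas into a shorter proof.

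Section 2 recalls the method, and Section 3 contains the proof. Section 4 compares it with earlier proofs and examines the hypotheses. Section 5 concludes.

## 2. Motivation and algorithm of the method

Write $F_k=F(x_k)$ and let $\|\cdot\|$ be the Euclidean norm. Given a direction $d_k$, a step size $\vartheta_k>0$ and a parameter $r>1$, put

$$s_k=\vartheta_kd_k,\qquad \psi_k=x_k+s_k,\qquad w_k=F(\psi_k)-F_k+r\|F_{k+1}\|\frac{s_k}{\|s_k\|},$$

$$\Gamma_k=\frac{F_{k+1}^Td_k}{d_k^Tw_k},\qquad q_k=\frac{\|F_{k+1}\|\|d_k\|}{d_k^Tw_k},\qquad t_k=\frac{(F_{k+1}^Td_k)^2}{\|F_{k+1}\|^2\|d_k\|^2}.$$

Let $t_k^*=t_k$ if $t_k\ge\Gamma_k$, and $t_k^*=q_k$ otherwise. The directions of [1] are

$$d_0=-F_0,\qquad d_{k+1}=-F_{k+1}+\beta_kd_k, \tag{3}$$

where $\beta_k=\beta_k^{DY1}$ if $F_{k+1}^Td_k>0$, $\beta_k=\beta_k^{DY2}$ otherwise, and

$$\beta_k^{DY2}=\frac{\|F_{k+1}\|^2}{d_k^Tw_k},\qquad \beta_k^{DY1}=\Gamma_k\beta_k^{DY2}-t_k^*\frac{\|F_{k+1}\|^2F_{k+1}^Td_k}{(d_k^Tw_k)^2}.$$

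Our analysis is motivated by the fact that the last expression factors:

$$\beta_k^{DY1}=(1-t_k^*)\,\Gamma_k\,\beta_k^{DY2}. \tag{4}$$

The line search uses the trial steps $T=\{\bar\zeta\beta^m:m=0,1,\dots\}$ and the continuous function

$$h(x,d,t)=-F(x+td)^Td-\delta t\,\|F(x+td)\|\,\|d\|^2 .$$

We also need the following standard property of the Euclidean projection $P_C$.

**Lemma 1.** *For $x\in\mathbb R^n$ and $y\in C$, we have $\|P_C(x)-y\|\le\|x-y\|$.*

**Algorithm 1** (Halilu et al. [1])

**Data:** $x_0\in C$, $\epsilon\ge0$, $\beta,\bar\zeta,\delta\in(0,1)$, $\phi\in(0,2)$, $r>1$. Set $k=0$.

**Step 1:** If $\|F_k\|\le\epsilon$, stop. Otherwise compute $d_k$ from (3).

**Step 2:** Let $\vartheta_k$ be the largest $t\in T$ with $h(x_k,d_k,t)\ge0$, skipping any $t$ for which $x_k+td_k$ is a zero of $F$ outside $C$.

**Step 3:** If $\psi_k\in C$ and $\|F(\psi_k)\|\le\epsilon$, stop. Otherwise set

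$$x_{k+1}=P_C[x_k-\phi\zeta_kF(\psi_k)],\qquad \zeta_k=\frac{F(\psi_k)^T(x_k-\psi_k)}{\|F(\psi_k)\|^2}.$$

**Step 4:** Increase $k$ by one and return to Step 1.

The skipping clause is not in [1], where accepting such a point gives $\zeta_k=0/0$ (see Example 1). Every well-defined run of the original method is therefore a run of Algorithm 1. A step with $h>0$ is never skipped, because $h$ vanishes when $F(x+td)=0$. We allow $\epsilon=0$ so that infinite runs can occur.

## 3. Convergence results

Throughout this section, $F$ is continuous and satisfies (2).

**Assumption 1.** The solution set $\overline C$ of (1) is nonempty.

**Lemma 2.** *Whenever Algorithm 1 calls for $d_k$, this direction is well defined and*

$$\|d_k+F_k\|\le\|F_k\|/r. \tag{5}$$

*Proof.* This is clear for $k=0$. Suppose that it holds for $k$ and that $d_{k+1}$ is called for. Then $F_k,F_{k+1}\ne0$, and $d_k\neq0$ by (5). Monotonicity gives $d_k^T(F(\psi_k)-F_k)\ge0$, so

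$$d_k^Tw_k\ge r\|F_{k+1}\|\|d_k\|>0,\qquad\text{and hence}\qquad |\Gamma_k|\le q_k\le 1/r. \tag{6}$$

If $F_{k+1}^Td_k>0$, then $\Gamma_k$ and $t_k^*$ both lie in $[0,1]$. By (4), we thus always have $0\le\beta_k\le\beta_k^{DY2}$, and

$$\|d_{k+1}+F_{k+1}\|\le\beta_k^{DY2}\|d_k\|=q_k\|F_{k+1}\|\le\|F_{k+1}\|/r.\qquad\square$$

**Lemma 3.** *For every $\bar x\in\overline C$, each update in Step 3 satisfies*

$$\|x_{k+1}-\bar x\|^2\le\|x_k-\bar x\|^2-\phi(2-\phi)\delta^2\|s_k\|^4. \tag{7}$$

*Proof.* Put $v=\zeta_kF(\psi_k)$. Multiplying $h(x_k,d_k,\vartheta_k)\ge0$ by $\vartheta_k/\|F(\psi_k)\|$ shows that $\zeta_k\ge0$ and $\|v\|\ge\delta\|s_k\|^2$. The definition of $\zeta_k$ gives $v^T(x_k-\psi_k)=\|v\|^2$, and monotonicity gives $v^T(\psi_k-\bar x)\ge0$. Thus $v^T(x_k-\bar x)\ge\|v\|^2$, and by Lemma 1,

$$\|x_{k+1}-\bar x\|^2\le\|x_k-\bar x-\phi v\|^2\le\|x_k-\bar x\|^2-\phi(2-\phi)\|v\|^2.\qquad\square$$

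The next lemma is stated for an arbitrary pair $(x,d)$, so that it also applies to a limit of iterates.

**Lemma 4.** *If $F(x)\ne0$ and $\|d+F(x)\|\le\|F(x)\|/r$, then $d\ne0$ and $h(x,d,\tau)>0$ for some $\tau\in T$.*

*Proof.* We have $h(x,d,0)=\|F(x)\|^2-F(x)^T(d+F(x))\ge(1-1/r)\|F(x)\|^2>0$. Hence $d\ne0$, and by continuity every small enough $\tau\in T$ will do. $\square$

**Theorem 1.** *Let $F$ be continuous and monotone on $\mathbb R^n$, and let Assumption 1 hold. Then Algorithm 1 is well defined. Either it stops at a point of $C$ with residual at most $\epsilon$, or $\epsilon=0$ and the sequences $\{x_k\}$ and $\{\psi_k\}$ converge to the same solution of (1).*

*Proof.* By Lemmas 2 and 4, every line search is finite. Suppose that the run is infinite. By (7), the sequence $\{\|x_k-\bar x\|\}$ is nonincreasing for each $\bar x\in\overline C$, so $\{x_k\}$ is bounded and $s_k\to0$. By (5) and continuity, $\{d_k\}$ is bounded too. Choose a subsequence along which $(x_k,d_k)\to(\hat x,\hat d)$. Then $\hat x\in C$ and $\|\hat d+F(\hat x)\|\le\|F(\hat x)\|/r$.

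If $F(\hat x)\ne0$, Lemma 4 gives $\hat d\neq0$ and a step $\tau\in T$ with $h(\hat x,\hat d,\tau)>0$. Far along the subsequence, $h(x_k,d_k,\tau)>0$, so Step 2 returns $\vartheta_k\ge\tau$. Then $\|s_k\|\ge\tau\|d_k\|\to\tau\|\hat d\|>0$, contrary to $s_k\to0$.

Therefore $\hat x\in\overline C$. The sequence $\{\|x_k-\hat x\|\}$ is nonincreasing and has a subsequence tending to zero. Hence $x_k\to\hat x$ and $\psi_k=x_k+s_k\to\hat x$. Finally, $\epsilon<\|F_k\|\to0$ forces $\epsilon=0$. $\square$

This completes the proof of the main theorem of [1]. Nothing below is needed for it.

### 3.1. Rate of convergence

A linear rate is stated in [1, Theorem 2] under two further assumptions, in which $\bar x$ denotes the limit of the iterates.

**Assumption 2.** There is $L>0$ with $\|F(x)-F(y)\|\le L\|x-y\|$ for all $x,y\in C$.

**Assumption 3.** There is $\bar\sigma\in(0,1)$ with $\bar\sigma\operatorname{dist}(x,\overline C)\le\|F(x)\|^2$ for all $x$ near $\bar x$.

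Because the residual is squared, these assumptions force finite termination.

**Theorem 2.** *Under the hypotheses of Theorem 1 and Assumption 2, the limit of an infinite run cannot satisfy Assumption 3.*

*Proof.* On an infinite run, $D_k=\operatorname{dist}(x_k,\overline C)$ is positive and tends to zero. Comparing $x_k$ with a nearest solution gives $\|F_k\|\le LD_k$. Assumption 3 would yield $\bar\sigma D_k\le L^2D_k^2$, and so $D_k\ge\bar\sigma/L^2$, for all large $k$. This is impossible. $\square$

The rate statement of [1] thus concerns only finite runs, and it holds for a trivial reason. We claim no rate under the usual error bound, in which the residual is not squared.

## 4. Examples and discussion

### 4.1. Comparison with earlier proofs

The table compares the argument above with that of [1] and with the continuity-based proofs in [9, 10]. The latter treat other directions, so applying them to Algorithm 1 would require a direction lemma as well.

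| Ingredient | [1] | [9], [10] | This paper |
|---|---|---|---|
| Direction estimates | descent and norm bounds, three cases each | descent and norm bounds | inequality (5) |
| Distance inequality such as (7) | yes | yes | yes |
| Hypothesis $\inf_k\|F_k\|>0$, to be refuted | yes | yes | no |
| Proof that $\vartheta_k\to0$ under that hypothesis | yes | yes | no |
| Limit taken at rejected trial points | yes | yes | no |
| Second subsequence, to locate the solution | yes | yes in [9]; [10] stops at $\liminf\|F_k\|=0$ | no |

The saving comes from Lemma 4. Some such statement is needed anyway to show that the line search is finite, and here it also supplies the whole limiting argument.

The other common route bounds $\vartheta_k$ from below by a Lipschitz estimate at the last rejected point, as in [10, Lemma 7 and Theorem 2]. That point may lie outside $C$, so this route needs more than Assumption 2.

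### 4.2. Two examples on the hypotheses

The first example shows that the original update can be undefined.

**Example 1.** Let $F(u,v)=(0,v/\bar\zeta)$, $C=\{(u,v):u=v\}$, $x_0=(1,1)$ and $\epsilon<1$. The map is linear and monotone, and the origin solves (1). The first trial point is $(1,0)$, a zero of $F$ outside $C$. It passes the test of [1] with equality and gives $\zeta_0=0/0$.

In [1], $F$ is a monotone map on $\mathbb R^n$, but the monotonicity inequality is displayed only for points of $C$. The proof there uses it at $\psi_k$, which need not be feasible. The second example shows that the theorem is false if monotonicity is assumed only on $C$.

**Example 2.** Let $F(u,v)=(0,u)$, $C=\mathbb R\times\{0\}$, $x_0=(1,0)$ and $\epsilon<1$. The map is Lipschitz continuous and monotone on $C$, and the origin is the only solution. Put $e=(0,1)$, and suppose that $x_k=x_0$ and $d_k=-ce$ with $c>0$, as is the case for $k=0$. Then $F=e$ along the whole search line, so the line search is finite and Step 3 returns $x_{k+1}=x_0$. Also $w_k=-re$ and $d_{k+1}=-(1+1/r)e$. By induction, the iterates stay at $x_0$ forever.

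### 4.3. The parameter $r$

The factorization (4) also shows that the restriction $r>1$ can be dropped.

**Proposition 1.** *Under the hypotheses of Theorem 1, its conclusion holds for every $r>0$.*

*Proof.* Put $R=\max\{1,1/r\}$. We show by induction that

$$F_k^Td_k\le-\tfrac{23}{27}\|F_k\|^2,\qquad \|d_k\|\le(1+R^3)\|F_k\|. \tag{8}$$

This is clear for $k=0$. If (8) holds for $k$, then $d_k\ne0$, and (6) follows as before. When $F_{k+1}^Td_k\le0$, both bounds for $k+1$ are immediate from (3) and (6).

Otherwise, $0<\Gamma_k\le t_k^*\le R$ by (6) and the definition of $t_k^*$. Then (4) gives $|\beta_k|\|d_k\|\le R^3\|F_{k+1}\|$ and

$$\frac{F_{k+1}^Td_{k+1}}{\|F_{k+1}\|^2}=-1+(1-t_k^*)\Gamma_k^2\le-1+(1-\Gamma_k)\Gamma_k^2\le-1+\frac4{27}.$$

This proves (8). Like (5), the inequalities (8) bound $d_k$, pass to the limit, and imply $h(x,d,0)>0$ when $F(x)\ne0$. The proofs of Lemma 4 and Theorem 1 use nothing else about the direction, and Lemma 3 does not involve $r$. $\square$

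## 5. Conclusion

The direction of Halilu et al. differs from the negative residual by a relative error of at most $1/r$. At a cluster point that is not a solution, some fixed trial step would therefore be acceptable, and the accepted steps could not shrink to zero. With the Solodov–Svaiter inequality, this proves global convergence for every solvable problem (1) whose mapping is continuous and monotone on $\mathbb R^n$.
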